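# Separation and Interpolant Existence in Fusions of Abstract Description Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Decidability and the Craig interpolation property both pass from normal modal logics to their fusion. Without interpolation, one has to decide case by case whether an interpolant, an explicit definition, or a separating concept exists. We ask whether algorithms for these problems can be combined.

We study this question for local abstract description systems. If both components are *forward*, as the usual local description logics without inverse roles are, then decidability of separation (for any finite number of terms) transfers, with and without TBoxes. In general it does not: there is a decidable modal logic with Craig interpolation whose fusion with difference logic has an undecidable interpolant existence problem. For first-order definable modal systems we identify what is missing. Definability relative to TBoxes is decidable in the fusion with difference logic if and only if TBox reasoning is decidable in the system extended by a semicommuting S5 operator, and this condition is preserved by fusions.

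## 1. Introduction

Users of a description logic (DL) often need a concept that is written in a restricted vocabulary or with a restricted set of constructors. Consider the TBox

$$\mathsf{Triplet}\sqsubseteq(\geq 2\,\mathsf{sibling}),\qquad \mathsf{OnlyChild}\sqsubseteq(\leq 0\,\mathsf{sibling}).$$

The two concept names are disjoint, and one can explain this without counting: $\exists\mathsf{sibling}.\top$ contains the first and excludes the second. We say that it *separates* them. The concepts $(\geq 2\,\mathsf{sibling})$ and $(\leq 1\,\mathsf{sibling})$ are also disjoint, but no $\mathcal{ALC}$-concept separates them. Craig interpolants and explicit definitions are special kinds of separators. Their existence has been shown decidable for a number of logics, by a separate argument for each (see Kurucz, Wolter, & Zakharyaschev, 2025).

For satisfiability there is a modular method. The *fusion* of two DLs offers the constructors of both, on disjoint sets of roles. Baader, Lutz, Sturm, and Wolter (2002) introduced *abstract description systems* (ADSs) and showed that satisfiability relative to TBoxes is decidable in the fusion of two local ADSs whenever it is decidable in the components. In an ADS every constructor is a function symbol, so a restricted language is given simply by a set of variables and a set of function symbols. This makes it natural to ask the same question for separation.

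Why should separation behave differently? To show that two concepts cannot be separated, one exhibits instances that are indistinguishable. One component may force further individuals to be indistinguishable, and the other component must then accommodate this. Without inverse roles, such demands can be passed on in one direction. With inverse or symmetric roles they can return, and indistinguishability then acts like an additional S5 modality. We write $S^\sim$ for the extension of an ADS $S$ by this modality. Our results are as follows.

(i) For local *forward* ADSs, decidability of separation transfers to the fusion, both with TBoxes (Theorem 7) and without (Theorem 10). The components must decide separation for any finite number of terms.

(ii) For local *elementary* ADSs, which may have inverse roles, separation in $S_1\otimes S_2$ is decidable if $S_1^\sim$ and $S_2^\sim$ have decidable TBox reasoning (Theorem 13).

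(iii) For elementary *modal* ADSs, the hypothesis of (ii) is necessary as soon as the other component is difference logic, that is, $\mathcal{ALC}$ with one sibling role (Theorem 15).

(iv) Decidability of interpolant existence does not transfer in general. It fails for the fusion of difference logic with a decidable logic that has Craig interpolation (Theorem 22), and for its fusion with $\mathbf{S5}\times\mathbf{S5}$ (Theorem 23).

## 2. Abstract description systems

We recall the framework of Baader et al. (2002), leaving out object assertions, and then define the problems and the classes of systems that we study.

### 2.1 Syntax and semantics

**Definition 1 (ADS).** *Terms* are built from variables and $\top,\bot$ using $\neg,\wedge,\vee$ and a countable set $\mathcal F$ of function symbols. An *abstract description model* (ADM) $\mathfrak W$ has a nonempty domain $W$ and interprets each $n$-ary $f\in\mathcal F$ by a map $f^{\mathfrak W}:(2^W)^n\to 2^W$. An *ADS* $S=(\mathcal F,\mathcal M)$ is given by a class $\mathcal M$ of ADMs closed under isomorphism.

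The *disjoint union* of ADMs $\mathfrak W_p$ interprets $f$ by $f(X_1,\dots,X_n)=\bigcup_p f^{\mathfrak W_p}(X_1\cap W_p,\dots,X_n\cap W_p)$. The ADS is *local* if $\mathcal M$ is closed under arbitrary disjoint unions. The *fusion* $S_1\otimes S_2$ of ADSs with disjoint sets of symbols has the symbols of both, and its ADMs are those whose two reducts lie in $\mathcal M_1$ and $\mathcal M_2$.

A *model* is an ADM from $\mathcal M$ together with an assignment of sets to the variables. When the model is clear, a term also stands for its value. In a disjoint union, terms are evaluated in each summand separately.

A *TBox* $\Gamma$ is a finite set of inclusions $s\sqsubseteq t$. We write $\Gamma\models s\sqsubseteq t$ if the inclusion holds in all models of $\Gamma$. *Relativized satisfiability* is the problem whether a term is nonempty in some model of a TBox. The *depth* of a term is the nesting depth of its function symbols, a nullary symbol having depth 1.

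### 2.2 Separation

From now on, every ADS comes with a decidable set of function symbols, called its *target*. The target is *full* if it contains all symbols. The target of a fusion is the union of the two targets. For a finite set $\sigma$ of variables, a *$\sigma$-term* uses only variables from $\sigma$ and function symbols from the target.

**Definition 2 (Separation).** Terms $t_1,\dots,t_k$ ($k\geq1$) are *$\sigma$-separable relative to $\Gamma$* if there are $\sigma$-terms $s_1,\dots,s_k$, called *separators*, with

$$\Gamma\models t_j\sqsubseteq s_j\quad(1\le j\le k)\qquad\text{and}\qquad\Gamma\models s_1\wedge\dots\wedge s_k\sqsubseteq\bot .$$

The *separation problem* has input $\Gamma,\sigma,t_1,\dots,t_k$. We also consider three special cases.

- *Unrelativized separation*: $\Gamma=\emptyset$.
- *Definability*: the terms are $t,\neg t$. This asks whether $t$ is equivalent to a $\sigma$-term relative to $\Gamma$.
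- *Interpolant existence*, for the full target: $\Gamma=\emptyset$, $k=2$, and $\sigma$ is the set of variables common to $t_1$ and $t_2$. This asks whether $t_1\sqsubseteq\neg t_2$ has a Craig interpolant.

Allowing $k>2$ is an idea from language theory, where it appears in the study of pointlike sets and of the covering problem (Henckell, 1988; Place & Zeitoun, 2018).

A *cell* of a finite set $\Xi$ of terms is a conjunction containing, for each $\xi\in\Xi$, either $\xi$ or $\neg\xi$. Points *agree on* $\Xi$ if they lie in the same cell.

**Lemma 3.** *In a local ADS, $t_1,\dots,t_k$ are not $\sigma$-separable relative to $\Gamma$ iff, for every finite set $\Xi$ of $\sigma$-terms, some model of $\Gamma$ has points $w_j\in t_j$ that agree on $\Xi$.*

**Proof.** There are no such points if $\Xi$ contains separators. Conversely, given $\Xi$, let $s_j$ be the disjunction of the cells $\delta$ for which $t_j\wedge\delta$ is satisfiable relative to $\Gamma$. Then $\Gamma\models t_j\sqsubseteq s_j$. If the terms are inseparable, some cell $\delta$ occurs in every $s_j$. Take the disjoint union of models for the terms $t_j\wedge\delta$. ❑

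### 2.3 Correspondence to description logics and modal logics

Let $\mathfrak V$ be an ADM with domain $V$, let $U$ be disjoint from $V$, and let $\pi:U\to V$. The ADM $\mathfrak V[\pi]$ has domain $V\cup U$ and

$$f^{\mathfrak V[\pi]}(X_1,\dots,X_n)=Y\cup\pi^{-1}(Y),\qquad\text{where }Y=f^{\mathfrak V}(X_1\cap V,\dots,X_n\cap V).$$

Thus a new point $u$ sees what $\pi(u)$ sees, and no point sees $u$.

**Definition 4.** An ADS is *forward* if $\mathfrak V\in\mathcal M$ implies $\mathfrak V[\pi]\in\mathcal M$ for every such $\pi$.

It is *elementary* if the following two conditions hold. First, $\mathcal M$ consists of the ADMs obtained from the models of a first-order theory $\Phi$ by defining each $f(X_1,\dots,X_n)$ by a fixed first-order formula with additional unary predicates $X_1,\dots,X_n$. Second, each target symbol, possibly after complementing its value and some of its arguments, is defined by a formula

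$$\exists v_1\dots v_r\,\big(\rho(w,v_1,\dots,v_r)\wedge X_{e(1)}(v_1)\wedge\dots\wedge X_{e(r)}(v_r)\big),\tag{1}$$

where $r\geq0$ and $\rho$ is in the signature of $\Phi$.

Being local, forward, or elementary is preserved by fusions.

The local DLs of Baader et al. extend $\mathcal{ALC}$ by any of the following: functional roles, transitive roles, role hierarchies, (qualified) number restrictions, feature (dis)agreements, and composition, conjunction, disjunction, inverse, and transitive closure of roles.

**Proposition 5.** *Such a DL is forward if it has no inverse roles. It is elementary, for every target, if it has no transitive closure.*

**Proof.** Give each $u\in U$ the same successors as $\pi(u)$ for every role name, and no predecessors. This preserves functionality, transitivity, and role inclusions. By induction, for every inverse-free role description, old points keep their successors and $u$ has those of $\pi(u)$. Hence the new frame induces $\mathfrak V[\pi]$.

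For the second claim, all constructors are first-order definable. Existential restrictions, at-least restrictions, and nullary symbols have the form (1), and the remaining symbols arise from these by complementation. ❑

**Definition 6.** An ADS is *modal* if its symbols are finitely many diamonds $\Diamond_i$, its target is full, and its ADMs are given by a first-order axiomatizable class of Kripke frames $(W,(R_i)_i)$ closed under disjoint unions and generated subframes. A relation $R_0$ is a *master relation* if, in every frame, it is an equivalence relation containing all the $R_i$.

The modal ADS $\mathsf{Diff}$ (*difference logic*) has one diamond $\mathsf D$. Its frames are partitioned into *blocks*, and each point is related to exactly the other points of its block.

Modal ADSs are local and elementary. The fusion of two modal ADSs determines the usual fusion of their logics (Gabbay, Kurucz, Wolter, & Zakharyaschev, 2003, Chapter 4).

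## 3. Separation in fusions of abstract description systems

We first treat forward systems, for which separation itself transfers. We then treat elementary systems under a stronger hypothesis, and finally show that this hypothesis cannot be avoided.

### 3.1 Forward systems

**Theorem 7.** *Let $S_1$ and $S_2$ be local forward ADSs with decidable separation problems. Then the separation problem for $S_1\otimes S_2$ is decidable.*

The idea is to compute the inseparable sets of types by elimination. Each component treats these sets as labels, which summarize what the separating terms can express about a point.

Fix an input $\Gamma,\sigma,t_1,\dots,t_k$. Let $\Theta$ consist of $\sigma$ and all subterms of the input. A *type* is a set $\tau\subseteq\Theta$ that respects the Boolean operators and contains $t$ whenever it contains $s$ and $s\sqsubseteq t\in\Gamma$. We identify $\tau$ with the corresponding cell of $\Theta$, and write $T$ for the set of types.

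An *$i$-run* is an ADM $\mathfrak W\in\mathcal M_i$ with a map $r:W\to T$ such that the sets $[t]=\{w\mid t\in r(w)\}$ satisfy

$$[f(u_1,\dots,u_n)]=f^{\mathfrak W}([u_1],\dots,[u_n])$$

for all $f(u_1,\dots,u_n)\in\Theta$ with $f$ a symbol of $S_i$. A model of $\Gamma$ yields a 1-run and a 2-run. Conversely, a 1-run and a 2-run with the same domain and the same map $r$ yield a model of $\Gamma$ in which each $w$ has type $r(w)$. This follows by induction on terms.

Take a variable $x_t$ for each $t\in\Theta$, standing for $[t]$. The $i$-runs are then the models of a computable TBox $\Gamma_i$ of $S_i$. Let $\hat\tau$ be the conjunction of these variables and their negations that expresses $r(w)=\tau$.

Let $\mathcal I$ be the family of nonempty sets $m\subseteq T$ whose members are not $\sigma$-separable relative to $\Gamma$ in the fusion.

**Lemma 8.** *There is a finite set $\Xi^*$ of $\sigma$-terms such that, for each cell $\delta$ of $\Xi^*$, the set*

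$$m_\delta=\{\tau\in T\mid \tau\wedge\delta\text{ is satisfiable relative to }\Gamma\}$$

*is empty or belongs to $\mathcal I$. Moreover, $t_1,\dots,t_k$ are inseparable iff some $m\in\mathcal I$ contains, for each $j$, a type containing $t_j$.*

**Proof.** Choose separators for every separable set of types, and let $\Xi^*$ contain all of them. If a nonempty $m_\delta$ were separable, its chosen separators would all be conjuncts of $\delta$. Then $\delta$ would be unsatisfiable, a contradiction.

If $t_1,\dots,t_k$ are inseparable, Lemma 3 applied to $\Xi^*$ shows that some $m_\delta$ is as required. The converse is immediate from Lemma 3. ❑

For a family $\mathcal P$ of nonempty subsets of $T$, take new variables $z_m$ for $m\in\mathcal P$. Let $\Gamma_i(\mathcal P)$ extend $\Gamma_i$ by inclusions saying that the $z_m$ are pairwise disjoint and cover the domain, and by $z_m\sqsubseteq\bigvee_{\tau\in m}\hat\tau$. Its models are the $i$-runs with a labeling $\ell:W\to\mathcal P$ such that $r(w)\in\ell(w)$.

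Call $m\in\mathcal P$ *$i$-good for $\mathcal P$* if the terms $\hat\tau$, $\tau\in m$, are not $\{z_n\mid n\in\mathcal P\}$-separable relative to $\Gamma_i(\mathcal P)$ in $S_i$.

**Theorem 9.** *Let $S_1,S_2$ be local and forward. Start with the family $\mathcal P$ of all nonempty sets of types that agree on $\sigma$. Repeatedly delete a set that fails to be 1-good or fails to be 2-good for the current family. The family that finally remains is $\mathcal I$.*

The proof is in Appendix A.1. Goodness is an instance of the separation problem of a component. Hence $\mathcal I$ is computable, and Lemma 8 yields Theorem 7.

This procedure passes TBoxes to the components even if $\Gamma$ is empty. A recursion on depth avoids this, as we show in Appendix A.2.

**Theorem 10.** *Let $S_1$ and $S_2$ be local forward ADSs with decidable unrelativized separation problems. Then the unrelativized separation problem for $S_1\otimes S_2$ is decidable.*

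### 3.2 Elementary systems

To deal with inverse roles, we make indistinguishability part of the language. Given an equivalence relation, call a set *invariant* if it is a union of classes.

**Definition 11 (Congruences).** A *congruence* of an ADM is an equivalence relation $\sim$ on its domain such that every target symbol maps invariant sets to an invariant set. The ADS $S^\sim$ extends $S$ by a unary symbol $\mathsf E$. Its ADMs are the ADMs of $S$ equipped with a congruence, where $\mathsf EX$ is the least invariant set containing $X$.

If $S$ is local, so is $S^\sim$. For modal $S$, a congruence is an equivalence relation that is a bisimulation: if $w\sim w'$ and $wR_iv$, then $w'R_iv'$ for some $v'\sim v$. This is the frame condition of the *semicommutator* with $\mathbf{S5}$ (see Kontchakov, Shatov, & Wolter, 2026).

The next lemma extends the familiar bisimulation criterion for interpolants to the symbols (1).

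**Lemma 12.** *Let $S$ be local and elementary. Then $t_1,\dots,t_k$ are not $\sigma$-separable relative to $\Gamma$ iff some model of $\Gamma$ has a congruence for which the variables in $\sigma$ are invariant and some class meets every $t_j$. In particular, separation in $S$ is decidable if relativized satisfiability in $S^\sim$ is.*

**Proof.** Given such a congruence, all $\sigma$-terms are invariant, so there are no separators.

Conversely, Lemma 3 and compactness give an $\omega$-saturated model of $\Phi$ and $\Gamma$ with points $w_j\in t_j$ that agree on all $\sigma$-terms. Let $\sim$ be agreement on all $\sigma$-terms. We show that $\sim$ is a congruence. Since $\sigma$-terms and invariant sets are closed under complement, it suffices to consider an operation $f$ of the form (1).

Let $X_1,\dots,X_n$ be invariant, let $v_1,\dots,v_r$ witness $w\in f(X_1,\dots,X_n)$, and let $w'\sim w$. For a finite set $\Xi$ of $\sigma$-terms, let $u_i$ be the disjunction of the $\Xi$-cells of the $v_j$ with $e(j)=i$. The $\sigma$-term $f(u_1,\dots,u_n)$ holds at $w$, hence at $w'$. So there are $v'_1,\dots,v'_r$ with $\rho(w',v'_1,\dots,v'_r)$ and a map $g$ on $\{1,\dots,r\}$ such that $e(g(j))=e(j)$ and $v'_j$ agrees with $v_{g(j)}$ on $\Xi$.

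There are only finitely many maps $g$, so one of them works for all $\Xi$. By saturation we can then choose the $v'_j$ with $v'_j\sim v_{g(j)}$. Thus $v'_j\in X_{e(j)}$ and $w'\in f(X_1,\dots,X_n)$.

For the last claim, test whether $\mathsf Et_1\wedge\dots\wedge\mathsf Et_k$ is satisfiable relative to $\Gamma\cup\{\mathsf Ex\sqsubseteq x\mid x\in\sigma\}$. ❑

**Theorem 13.** *Let $S_1,S_2$ be local, and suppose that relativized satisfiability is decidable in $S_1^\sim$ and $S_2^\sim$. Then it is decidable in $(S_1\otimes S_2)^\sim$. If $S_1$ and $S_2$ are also elementary, then separation in $S_1\otimes S_2$ is decidable.*

The second statement follows from the first by Lemma 12. The first is proved in Appendix A.3. It adapts to ADSs the transfer theorem of Kontchakov et al. (2026) for modal logics sharing an S5 operator.

We will twice need to remove $\mathsf E$ from a term $t$ and a TBox $\Gamma$ of $S^\sim$. For each subterm $\mathsf Es$ of $t$ or $\Gamma$, take a new variable $y_s$, and let $\sigma$ be the set of these variables. Let $u^\flat$ result from $u$ by replacing each outermost $\mathsf Es$ by $y_s$, and put

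$$\mu=\bigwedge_{u\sqsubseteq v\in\Gamma}(u^\flat\to v^\flat)\ \wedge\ \bigwedge_s(s^\flat\to y_s).$$

Then $t$ is satisfiable relative to $\Gamma$ iff some model of $S$ with a congruence has the following property:

> (†) $\mu$ holds everywhere, $t^\flat$ is nonempty, each $y_s$ is invariant, and each point of $y_s$ is congruent to a point of $s^\flat$.

Indeed, (†) gives $y_s=\mathsf Es^\flat$, so each subterm $u$ has the value of $u^\flat$. For the other direction, interpret $y_s$ as $\mathsf Es$.

Call the target *locally finite* if it is finite and, for each finite $\sigma$, there are only finitely many $\sigma$-terms up to equivalence in $S$.

**Proposition 14.** *Let $S$ be local, with a locally finite target and decidable relativized satisfiability. Then relativized satisfiability in $S^\sim$ is decidable.*

**Proof.** Close $\sigma\cup\{\top\}$ under the Boolean operators and the target symbols, discarding new terms that are equivalent to earlier ones. This computes a finite set $\Xi\supseteq\sigma$ that represents all $\sigma$-terms. We claim that (†) can be met iff some model of $\top\sqsubseteq\mu$ has $t^\flat\ne\emptyset$ and is such that every nonempty cell of $\Xi$ inside $y_s$ meets $s^\flat$.

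The condition is necessary because cells are invariant. It is sufficient because agreement on $\Xi$ is a congruence: its invariant sets are exactly the values of $\sigma$-terms.

To test the condition, guess the set $C$ of nonempty cells. By locality, it remains to check that $t^\flat$, and $\delta\wedge s^\flat$ for each $\delta\in C$ with conjunct $y_s$, are individually satisfiable relative to $\top\sqsubseteq\mu\wedge\bigvee C$. ❑

The proposition applies to $\mathsf{Diff}$. The truth of a term at a point depends only on the values of its variables there and on whether each valuation of these variables occurs zero times, once, or more often in the block.

### 3.3 Difference logic as a test system

For modal ADSs, a single fusion reveals whether the hypothesis of Theorem 13 holds.

**Theorem 15.** *For a modal ADS $S$, the following are equivalent:*

1. *Relativized satisfiability in $S^\sim$ is decidable.*
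2. *Separation in $S\otimes S'$ is decidable for every local elementary $S'$ such that relativized satisfiability in $S'^\sim$ is decidable.*
3. *Definability in $S\otimes\mathsf{Diff}$ is decidable.*

*If $S$ has a master relation, they are also equivalent to:*

4. *Interpolant existence in $S\otimes\mathsf{Diff}$ is decidable.*

Theorem 13 gives $(1\to2)$, and Proposition 14 gives $(2\to3)$ and $(2\to4)$. For the converses, we use blocks to hold the witnesses for $\mathsf E$. Put $\mathsf Bx=x\vee\mathsf Dx$ and $\mathsf Ax=\neg\mathsf B\neg x$, meaning "somewhere" and "everywhere" in the block. With new variables $a,b,c$, let

$$\mathit{big}=\mathsf B(a\wedge b)\wedge\mathsf B(a\wedge\neg b)\wedge\mathsf B\neg a,\qquad \mathit{small}=\neg\mathsf B\big((c\wedge\mathsf Dc)\vee(\neg c\wedge\mathsf D\neg c)\big).$$

The block of a point in $\mathit{big}$ has at least three elements. The block of a point in $\mathit{small}$ has at most two.

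**Lemma 16.** *If $w\in\mathit{big}$ is congruent to $w'\in\mathit{small}$, then the block of $w$ lies in one congruence class.*

**Proof.** For each class $X$, the set $\mathsf BX$ is invariant, so the two blocks meet the same classes. There are at most two of these. Hence some class $X$ contains two points of the block of $w$, that is, $w\in\mathsf B(X\cap\mathsf DX)$. This set is invariant and therefore contains $w'$. So the block of $w'$ lies in $X$, and then so does the block of $w$. ❑

The remaining implications of Theorem 15 follow from the next result.

**Theorem 17.** *For a modal ADS $S$, relativized satisfiability in $S^\sim$ reduces to non-definability in $S\otimes\mathsf{Diff}$. If $S$ has a master relation, it also reduces to non-existence of interpolants in $S\otimes\mathsf{Diff}$.*

**Proof.** Let $t$ and $\Gamma$ be given. Replacing $t$ by $\mathsf Et$, we may assume $t^\flat\in\sigma$. Put

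$$\lambda=\mathit{big}\wedge\bigwedge_s(y_s\to\mathsf Bs^\flat).$$

For the first reduction, take a new variable $l$ and ask whether $l\wedge t^\flat$ is definable by a $\sigma$-term relative to

$$l\sqsubseteq\lambda\wedge\mu\wedge\mathsf Al\wedge\bigwedge_i\Box_il,\qquad\neg l\sqsubseteq\mathit{small}\wedge\bigwedge_i\Box_i\neg l.$$

For the second, ask whether the following terms, whose common variables are those in $\sigma$, are separable:

$$t_1=t^\flat\wedge\Box_0(\lambda\wedge\mathsf A\Box_0\mu),\qquad t_2=\Box_0\mathit{small}\wedge\bigwedge_s(y_s\vee\neg y_s).$$

We show that, in both cases, the answer is negative iff $t$ is satisfiable relative to $\Gamma$.

Suppose that a model with domain $W$ and congruence $\sim$ satisfies (†). Form the disjoint union $W\times\{1,\dots,5\}$ of five copies. As blocks take $C\times\{1,2,3\}$ for each class $C$, and $\{w\}\times\{4,5\}$ for each point $w$. Let $l$ hold on copies 1–3, $a$ on copies 1 and 2, $b$ on copy 1, and $c$ on copy 4. Then $\lambda\wedge\mu$ holds on copies 1–3, and $\mathit{small}$ holds on copies 4 and 5.

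Relate $(w,i)$ to $(w',j)$ iff $w\sim w'$. This is a congruence for $S$. It is one for $\mathsf D$ as well, because every block has at least two points and lies in one class. For $w\in t^\flat$, the congruent points $(w,1)$ and $(w,4)$ show that both answers are negative.

For the converse, suppose that the answer is negative. Lemma 12 provides a model with a congruence for which the $y_s$ are invariant. It suffices to find a set $U$ such that

- $U$ is closed under the relations of $S$, meets $t^\flat$, and is contained in $\mu$;
- each point of $U\cap y_s$ is congruent to a point of $U\cap s^\flat$.

The generated subframe on $U$, with the restricted congruence, then satisfies (†).

In the first reduction we have congruent points $w\in l\wedge t^\flat$ and $w'\notin l\wedge t^\flat$. Since $t^\flat$ is invariant, $w'\notin l$. Let $U$ consist of the points of $l$ that are congruent to a point outside $l$. It contains $w$ and is contained in $\mu$. It is closed under each $R_i$, by the TBox and the bisimulation property. By Lemma 16 and the conjunct $\mathsf Al$, the block of a point of $U$ lies in one class and in $l$, hence in $U$. So $\lambda$ supplies the required witnesses.

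In the second reduction we have congruent points $w\in t_1$ and $w'\in t_2$. Let $G$ be the $R_0$-class of $w$. Every point of $G$ is congruent to an $R_0$-successor of $w'$, so by Lemma 16 its block lies in one class. Let $U$ be the union of all $R_0$-classes that meet these blocks. It has the first property above.

Let $v\in U\cap y_s$, say $uR_0v$ with $u$ in the block of $g\in G$. Since $u$ is congruent to $g$, the point $v$ is congruent to some $g'\in G$. Then $g'\in y_s\wedge\lambda$, so the block of $g'$ meets $s^\flat$. This block lies in $U$ and in the class of $v$. ❑

## 4. Fusions of description logics and modal logics

We give applications of the two kinds of transfer result, and then the examples for which transfer fails.

### 4.1 Decidability transfer with inverse roles

The DL $\mathcal{SHI}$ extends $\mathcal{ALC}$ by transitive roles, inverse roles, and a role hierarchy. Here a role is a role name or its inverse, and $\preceq$ is the least preorder on roles that contains the hierarchy and is compatible with inverses. Let $\Sigma$ be a decidable set of roles that contains every transitive $R$ with $R\preceq Q$ for some $Q\in\Sigma$. Take the existential restrictions over $\Sigma$ as the target.

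**Proposition 18.** *For such an ADS $S$, relativized satisfiability in $S^\sim$ is decidable.*

**Proof.** We show that every model of a given input can be replaced by one of computably bounded size. Eliminate value restrictions, and interpret as empty all roles that occur neither in the input nor in the hierarchy. Close the set $\Theta$ of subterms so that $\exists Q.s\in\Theta$ implies $\exists P.s\in\Theta$ for all transitive $P\preceq Q$.

Write $\tau\rightharpoonup_R\tau'$ if the following holds for each $\exists Q.s\in\Theta$ with $R\preceq Q$: if $\tau'$ contains $s$, or contains $\exists P.s$ for a transitive $P$ with $R\preceq P\preceq Q$, then $\exists Q.s\in\tau$. Write $\tau\to_R\tau'$ if $\tau\rightharpoonup_R\tau'$ and $\tau'\rightharpoonup_{R^{-1}}\tau$. This relation holds along $R$-edges, grows with $R$ under $\preceq$, and is transitive when $R$ is. For sets of types, write $m\Rightarrow_Rm'$ if each $\tau\in m$ has some $\tau'\in m'$ with $\tau\to_R\tau'$.

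Map each point $w$ to $(m,\tau)$, where $\tau$ is its type and $m$ is the set of types in its class. On the image, let $R$ relate $(m,\tau)$ to $(m',\tau')$ iff

- $\tau\to_R\tau'$,
- $m\Rightarrow_Qm'$ for all $Q\in\Sigma$ with $R\preceq Q$, and
- $m'\Rightarrow_Qm$ for all $Q\in\Sigma$ with $R^{-1}\preceq Q$.

This respects inverses and the hierarchy. For transitive $R$, the assumption on $\Sigma$ makes the second condition either void or equivalent to $m\Rightarrow_Rm'$, and similarly for the third. So $R$ stays transitive.

Edges are mapped to edges, because we started from a congruence. Equality of first coordinates is a congruence of the new model, by the second condition with $Q=R$. An induction on $\Theta$ now shows that $(m,\tau)$ has type $\tau$. ❑

Proposition 14 supplies further elementary components besides $\mathsf{Diff}$. One example is an equivalence role with qualified number restrictions and any finite target. Others are the systems whose frames are the disjoint unions of copies of finitely many given finite connected frames; these determine the tabular modal logics. Iterating Theorem 13 gives the following.

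**Corollary 19.** *Separation is decidable in every finite fusion of systems from Proposition 18 and elementary systems satisfying the hypotheses of Proposition 14.*

For instance, interpolant existence is decidable in every finite fusion of tabular logics and copies of difference logic.

### 4.2 A temporal example

Theorem 7 also covers systems that are not elementary. A frame of $\mathsf{LTL}_f$ is a set with a partial successor function that has no infinite path. The only symbol, which is in the target, is strict "until", evaluated along the path starting at a point. This is linear temporal logic over finite words. It is local, and it is forward because a new point $u$ can be given the successor of $\pi(u)$, if there is one.

**Proposition 20.** *Separation in $\mathsf{LTL}_f$ is decidable.*

**Proof.** We follow the known argument for interpolants (see Kurucz et al., 2025). Let $K_j$ be the set of $\sigma$-projections of the finite words that satisfy $\Gamma$ everywhere and $t_j$ at the first position. It is effectively regular.

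The $\sigma$-terms define exactly the first-order definable languages of nonempty words (Kamp, 1968). A separator $s_k$ can always be replaced by $s_k\wedge\neg(s_1\wedge\dots\wedge s_{k-1})$. Hence the terms are separable iff there are first-order definable languages $K'_j\supseteq K_j$ with empty intersection. This is decidable for regular $K_j$, by the computability of aperiodic pointlike sets (Henckell, 1988; Place & Zeitoun, 2016). ❑

Let $\mathcal{SH}$ be $\mathcal{SHI}$ without inverse roles. It is forward, and its separation problem is decidable by Proposition 18 and Lemma 12. Theorem 7 therefore yields:

**Corollary 21.** *Separation is decidable in every finite fusion of copies of $\mathsf{LTL}_f$ and of $\mathcal{SH}$, the latter with targets as in Section 4.1.*

### 4.3 Failure of transfer

**Theorem 22.** *There is a modal ADS $\mathsf H$ that has the Craig interpolation property and a decidable separation problem, such that interpolant existence and definability in $\mathsf H\otimes\mathsf{Diff}$ are undecidable.*

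Separation in $\mathsf{Diff}$ is decidable by Proposition 14 and Lemma 12. So the forward condition cannot be dropped from Theorem 7 or Theorem 10.

**Proof.** The idea is that $\mathsf E$ can express statements of the form "every number in an arithmetic progression is the sum of two permitted numbers".

Let $P_0$ be the set of natural numbers whose base-4 digits are all 0 or 1, and let $P_2=\{2p\mid p\in P_0\}$. Every natural number is uniquely a sum of an element of $P_0$ and an element of $P_2$. Obtain $P_1$ from $P_0$ by deleting each $p>0$ such that the $j$-th Turing machine halts on empty input within $p$ steps, where $j$ is the position of the lowest nonzero digit of $p$. Both $P_1$ and $P_2$ are decidable.

Let $N_j=\{4^j+i\cdot4^{j+1}\mid i\ge0\}$. The $P_0$-summand of each $n\in N_j$ has its lowest nonzero digit at position $j$, and these summands are unbounded. Therefore

$$N_j\subseteq P_1+P_2\quad\text{iff}\quad\text{the $j$-th machine does not halt.}\tag{2}$$

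A frame of $\mathsf H$ has a bijection $h$ and relations $R_0,R_1,R_2$ such that

- $R_0$ is an equivalence relation containing $h$, $R_1$, and $R_2$;
- $w\,R_i\,h^d(w)$ for all $w$, all $i\in\{1,2\}$, and all $d\in\mathbb N\setminus P_i$.

The symbols are $\Diamond_0,\Diamond_1,\Diamond_2$ and the diamonds $\mathsf X$ and $\mathsf Y$ of $h$ and $h^{-1}$. This is a modal ADS with a master relation. Appendix A.4 shows that its relativized satisfiability problem is decidable.

*Separation and interpolation in $\mathsf H$.* We use bisimulation products (Marx & Venema, 1997). Make $k$ copies of the variables outside $\sigma$, and let the superscript $(j)$ denote renaming to the $j$-th copy. We claim that $t_1,\dots,t_k$ are inseparable relative to $\Gamma$ iff $\bigwedge_jt_j^{(j)}$ is satisfiable relative to $\bigcup_j\Gamma^{(j)}$.

Separators are unchanged by the renamings, so they exclude satisfiability. If there are none, take a model and a congruence from Lemma 12. Consider the $k$-tuples of pairwise congruent points, with $h$ and the $R_i$ defined coordinatewise. This set is closed under $h$ and $h^{-1}$, and it is a frame of $\mathsf H$. Each projection is a bounded morphism, since the congruence is a bisimulation. Interpret the $j$-th copy of the variables through the $j$-th projection; all projections give the same interpretation of $\sigma$. This proves the claim.

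Thus separation is decidable. If $t_1\sqsubseteq\neg t_2$ is valid and $\sigma$ is the set of common variables, then $t_1^{(1)}\wedge t_2^{(2)}$ is a renaming of the unsatisfiable term $t_1\wedge t_2$. So an interpolant exists.

*Undecidability of $\mathsf H^\sim$.* With variables $o,g,u,\mathit{mid},\mathit{end}$, let $\Delta_j$ be the TBox

$$\mathsf Eo\sqsubseteq o,\qquad o\sqsubseteq\mathsf X^{4^j}g,\qquad g\sqsubseteq\mathsf X^{4^{j+1}}g\wedge\mathsf E(\mathit{end}\wedge u),$$

$$u\sqsubseteq\mathit{mid}\vee(\neg o\wedge\mathsf Yu),\qquad o\sqsubseteq\neg\Diamond_1\mathit{mid},\qquad\mathit{mid}\sqsubseteq\neg\Diamond_2\mathit{end}.$$

We show that $o$ is satisfiable relative to $\Delta_j$ iff $N_j\subseteq P_1+P_2$.

Let $w\in o$ in a model of $\Delta_j$, and let $n\in N_j$. Then $h^n(w)\in g$, so $h^n(w)$ is congruent to some $v\in\mathit{end}\wedge u$. The point $v_0=h^{-n}(v)$ is congruent to $w$ and thus lies in $o$. Walking backwards from $v$, the fourth inclusion gives a $p$ with $0\le p\le n$ and $h^p(v_0)\in\mathit{mid}$. The last two inclusions force $p\in P_1$ and $n-p\in P_2$.

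Conversely, for each $n\in N_j$ choose $p_n\in P_1$ with $n-p_n\in P_2$. On $N_j\times\mathbb Z$, let $h(n,i)=(n,i+1)$, let $R_0$ be universal, and let $R_1,R_2$ contain only the required pairs. Equality of second coordinates is a congruence. Put

$$o=N_j\times\{0\},\qquad g=N_j\times N_j,\qquad u=\{(n,i)\mid p_n\le i\le n\},$$

$$\mathit{mid}=\{(n,p_n)\mid n\in N_j\},\qquad\mathit{end}=\{(n,n)\mid n\in N_j\}.$$

This is a model of $\Delta_j$.

By (2), relativized satisfiability in $\mathsf H^\sim$ is undecidable. Theorem 17 completes the proof. ❑

Transfer also fails for two familiar, finitely axiomatizable logics.

**Theorem 23.** *Interpolant existence is decidable in $\mathbf{S5}\times\mathbf{S5}$ and in difference logic, but undecidable in their fusion.*

**Proof.** Decidability for the components is due to Kurucz, Wolter, and Zakharyaschev (2023, 2024). The logic $\mathbf{S5}\times\mathbf{S5}$ is determined by the modal ADS $S$ of all frames with two commuting equivalence relations (Gabbay et al., 2003). Their composition serves as a master relation, with the definable diamond $\Diamond_1\Diamond_2$.

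A congruence of such a frame is exactly an equivalence relation that commutes with both relations. Hence $S^\sim$ determines the logic $[\mathbf{S5},\mathbf{S5},\mathbf{S5}]$ of three pairwise commuting equivalence relations. This logic is undecidable (Maddux, 1980; see Gabbay et al., 2003, Chapter 8), and Theorem 17 applies. ❑

## 5. Conclusion

The closest earlier transfer results concern satisfiability and the interpolation *property*. Kracht and Wolter (1991) and Wolter (1998) established preservation theorems for both in normal modal logics. Baader et al. (2002) and Baader, Ghilardi, and Tinelli (2006) extended decidability transfer beyond normal logics. Theorem 22 shows that interpolation in only one component does not even keep the existence of interpolants decidable.

Kontchakov et al. (2026) proved transfer for fusions with a shared S5 operator, and the first part of Theorem 13 uses their idea of homogeneous models. What Theorem 15 adds is that this two-dimensional reasoning is already present in the definability problem of an ordinary fusion. A single test theory plays a similar role in the work of Przybocki, Toledo, and Zohar (2025) on combining quantifier-free theories.

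Elimination of sets of types is a standard technique for deciding interpolant existence in particular logics (Artale, Jung, Mazzullo, Ozaki, & Wolter, 2023). Theorem 9 carries it out with the components as black boxes. Undecidability results were known for interpolant existence in two-variable logic with two equivalence relations (Wolter & Zakharyaschev, 2024), and for counting-free separation in graded modal logic with inverses, nominals, and the universal modality (Kuijer, Tan, Wolter, & Zakharyaschev, 2025). Neither logic is a fusion of local ADSs.

Some questions remain. Our transfer theorems do not cover components that are neither forward nor elementary, such as DLs with both inverse roles and transitive closure. We do not know whether, for forward components, separation of just two terms transfers on its own. We have also not tried to obtain tight complexity bounds.

## Appendix A. Proofs

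### A.1 Proof of Theorem 9

**Claim 1.** No member of $\mathcal I$ is ever deleted.

Types that disagree on $\sigma$ are separable, so initially $\mathcal I\subseteq\mathcal P$. Assume that this holds for the current $\mathcal P$. For $n\in\mathcal P$, let $\zeta_n$ be the disjunction of the cells $\delta$ of $\Xi^*$ with $m_\delta=n$. This is a $\sigma$-term.

By Lemma 8, every model of $\Gamma$ becomes a model of $\Gamma_i(\mathcal P)$ when $x_t$ is interpreted as $t$ and $z_n$ as $\zeta_n$. If $m$ is not $i$-good, substituting $\zeta_n$ for $z_n$ in its separators therefore gives separators for $m$ in the fusion. So $m\notin\mathcal I$, and Claim 1 is proved.

Now let $\mathcal P$ be the final family. By Lemma 3, the next claim gives $\mathcal P\subseteq\mathcal I$.

**Claim 2.** For each $m\in\mathcal P$ and each finite set $\Xi$ of $\sigma$-terms, some model of $\Gamma$ has points of the types $\tau\in m$ that agree on $\Xi$.

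We use induction on the maximal depth $d$ of the terms in $\Xi$.

Let $d=0$. The types in $m$ agree on $\sigma$, so it suffices to realize all types of $D=\bigcup\mathcal P$. By goodness, each of them occurs in an $i$-run with range contained in $D$. By locality, there is an $i$-run with range exactly $D$. Following Baader et al. (2002), take $\kappa$ copies of the 1-run and of the 2-run, for an infinite cardinal $\kappa$ at least as large as both. Each type of $D$ now occurs $\kappa$ times in both runs. Identifying the domains along a type-preserving bijection gives a model of $\Gamma$.

Let $d>0$. Let $\Xi_i$ be the set of subterms of $\Xi$ that start with a symbol of $S_i$. We first construct points that agree on $\Xi_1$.

Let $\Omega$ consist of $\sigma$ and those subterms of $\Xi_1$ that start with a symbol of $S_2$. Its terms have depth less than $d$. By the induction hypothesis and locality, there is a model of $\Gamma$ with points $v_{n,\tau}$ of type $\tau$, for all $n\in\mathcal P$ and $\tau\in n$, such that points with the same index $n$ agree on $\Omega$. Let $V$ be its domain and $\mathfrak V_1,\mathfrak V_2$ its reducts.

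For $\eta\in\Omega$, let $\eta^*$ be the disjunction of those $z_n$ for which $\eta$ holds at the points $v_{n,\tau}$. For $\xi\in\Xi_1$, obtain $\xi^*$ by replacing each maximal subterm $\eta\in\Omega$ by $\eta^*$. Then $\xi^*$ uses only the variables $z_n$ and target symbols of $S_1$.

Since $m$ is 1-good, Lemma 3 gives a 1-run $(\mathfrak W,r)$ with a labeling $\ell$ and points $w_\tau$, $\tau\in m$, such that $r(w_\tau)=\tau$ and the $w_\tau$ agree on all $\xi^*$. We may assume $W\cap V=\emptyset$. Put

$$\pi(w)=v_{\ell(w),r(w)}\qquad(w\in W).$$

On $V\cup W$, interpret $S_1$ by the disjoint union of $\mathfrak V_1$ and $\mathfrak W$, and $S_2$ by $\mathfrak V_2[\pi]$. Let the variables have at $w$ the values they have at $\pi(w)$. Since $\pi$ preserves types, both ADMs are runs for the map that extends the types on $V$ by $r$. So we have a model of $\Gamma$ in which $w_\tau$ has type $\tau$.

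All terms keep their values on $V$. A term $\eta\in\Omega$ holds at $w\in W$ iff it holds at $\pi(w)$, that is, iff $\eta^*$ holds at $w$ in the labeled run. Since $\mathfrak W$ is a summand of the $S_1$-reduct, each $\xi\in\Xi_1$ has the same value on $W$ as $\xi^*$. Hence the $w_\tau$ agree on $\Xi_1$.

Symmetrically, some model of $\Gamma$ has points $w'_\tau$ of type $\tau$ that agree on $\Xi_2$. Form the disjoint union of the two models, and add a new point $u_\tau$ for each $\tau\in m$. Extend the $S_1$-reduct along $u_\tau\mapsto w_\tau$ and the $S_2$-reduct along $u_\tau\mapsto w'_\tau$, and interpret the variables at $u_\tau$ as $\tau$ prescribes.

Both extensions are again runs, so this is a model of $\Gamma$ in which $u_\tau$ has type $\tau$. The $u_\tau$ agree on $\sigma$, $\Xi_1$, and $\Xi_2$. Every term of $\Xi$ is a Boolean combination of these. ❑

### A.2 Proof of Theorem 10

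We may assume that $\mathcal M_1$ and $\mathcal M_2$ are nonempty, so that by locality the fusion has models. Let $\Gamma=\emptyset$. Let $\Theta_e$ consist of the terms of $\Theta$ of depth at most $e$, and define $T_e$ and $\mathcal I_e$ accordingly. By Lemma 8, it suffices to compute $\mathcal I_0,\mathcal I_1,\dots$ in turn.

The family $\mathcal I_0$ consists of the nonempty sets of types that agree on $\sigma$: take copies of one model that differ only in variables outside $\sigma$.

Suppose that $\mathcal I_e$ is known. It is nonempty, since some type is realized. Choose disjoint tuples $\bar z,\bar x$ of new variables and a coding with the following properties. Every valuation of $\bar z$ determines a set $\ell\in\mathcal I_e$, and every member of $\mathcal I_e$ occurs. For each valuation of $\bar z$, every valuation of $\bar x$ determines a type $r\in\ell$, and every member of $\ell$ occurs.

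If $t\in\Theta_{e+1}$ starts with a symbol of $S_i$, consider its maximal subterms $u$ that are variables or start with a symbol of the other component. They lie in $\Theta_e$. Obtain $t^\circ$ by replacing each of them by a Boolean term in $\bar z,\bar x$ expressing $u\in r$. For $\tau\in T_{e+1}$, let $\tau^i$ be the conjunction, over all such $t$, of $t^\circ$ if $t\in\tau$ and of $\neg t^\circ$ otherwise.

**Claim.** A nonempty $m\subseteq T_{e+1}$ is in $\mathcal I_{e+1}$ iff its types agree on $\sigma$ and, for $i=1,2$, the terms $\tau^i$, $\tau\in m$, are not $\bar z$-separable in $S_i$.

For "only if", agreement on $\sigma$ is clear. Apply Lemma 8 to $\Theta_e$. There are $\sigma$-terms $\bar\zeta$ whose values on each satisfiable cell $\delta$ code $m_\delta$. In any model of the fusion, interpret $\bar z$ as $\bar\zeta$, and interpret $\bar x$ so that $r$ is the $\Theta_e$-type of each point. Then $t^\circ$ has the value of $t$. So separators for the $\tau^i$ become separators for $m$ when $\bar\zeta$ is substituted for $\bar z$.

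For "if", let $\Xi$ be given and repeat the construction from the induction step of Claim 2, with three changes.

- The points $v_{n,\tau}$, now for $n\in\mathcal I_e$, are supplied by Lemma 3 and locality.
- In $\eta^*$, the variable $z_n$ is replaced by the Boolean term in $\bar z$ expressing $\ell=n$.
- The labeled run is replaced by a model of $S_1$ with points $w_\tau\in\tau^1$ that agree on all $\xi^*$. The maps $\ell$ and $r$ are read off from the coding.

In the combined model, a term $u\in\Theta_e$ that is a variable or starts with a symbol of $S_2$ holds at $w\in W$ iff it holds at $\pi(w)$, that is, iff $u\in r(w)$. Hence $t$ and $t^\circ$ agree on $W$ for every $t\in\Theta_{e+1}$ starting with a symbol of $S_1$. So $w_\tau$ gives these terms the values prescribed by $\tau$, and the $w_\tau$ agree on $\Xi_1$ as before. The same holds for $w'_\tau$ and $S_2$. The final points $u_\tau$ therefore have type $\tau$ and agree on $\Xi$.

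The claim reduces the computation of $\mathcal I_{e+1}$ to unrelativized separation in the components. ❑

### A.3 Proof of Theorem 13

Let $t$ and $\Gamma$ be given in $(S_1\otimes S_2)^\sim$. Define $\Theta$, types, runs, and $\Gamma_i$ as in Section 3.1; runs impose no condition on $\mathsf E$. A *mosaic* is a nonempty $m\subseteq T$ such that, for all $\mathsf Es\in\Theta$ and $\tau\in m$, we have $\mathsf Es\in\tau$ iff some type in $m$ contains $s$. The term

$$\chi_m=\bigwedge_{\tau\in m}\mathsf E\hat\tau\ \wedge\ \neg\mathsf E\neg\bigvee_{\tau\in m}\hat\tau$$

says that $m$ is exactly the set of types in the current class. We claim that $t$ is satisfiable relative to $\Gamma$ iff there is a set $\mathcal P$ of mosaics such that

(a) some type in some member of $\mathcal P$ contains $t$;

(b) for $i=1,2$ and all $m\in\mathcal P$, the term $\chi_m$ is satisfiable in $S_i^\sim$ relative to $\Gamma_i\cup\{\top\sqsubseteq\bigvee_{n\in\mathcal P}\chi_n\}$.

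This condition is decidable. Given a model, the sets of types of its classes form such a $\mathcal P$.

Conversely, (b) and locality give, for each $i$, an $i$-run with a congruence whose classes have exactly the members of $\mathcal P$ as their sets of types. Let $\kappa$ be an infinite cardinal at least as large as both runs. Replace each run, with domain $W$, by the disjoint union $W\times\kappa\times\kappa$ of copies, and put

$$(w,\alpha,\beta)\sim(w',\alpha',\beta')\quad\text{iff}\quad w\sim w'\text{ and }\beta=\beta'.$$

The invariant sets are those of the form $\bigcup_\beta X_\beta\times\kappa\times\{\beta\}$ with all $X_\beta$ invariant. Operations act on each copy separately, so this is a congruence.

Now each $m\in\mathcal P$ is the set of types of exactly $\kappa$ classes, and each class contains exactly $\kappa$ points of each of its types. Hence there is a bijection between the two runs that preserves types and classes. Identify them along it. By induction, each term of $\Theta$ holds exactly at the points whose type contains it; the step for $\mathsf Es$ is the definition of a mosaic. By (a), we obtain a model of $\Gamma$ in which $t$ is nonempty. ❑

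### A.4 Relativized satisfiability in $\mathsf H$

The frames of $\mathsf H$ have a decidable set of first-order axioms, so unsatisfiability is recursively enumerable. We show that satisfiability is recursively enumerable too.

Given $t$ and $\Gamma$, consider only types in which $s\in\tau$ implies $\Diamond_0s\in\tau$, for $\Diamond_0s\in\Theta$. With all displayed terms ranging over $\Theta$, define:

- $\tau\to_0\tau'$ iff the two types contain the same terms $\Diamond_0s$;
- $\tau\to_i\tau'$, for $i=1,2$, iff $\tau\to_0\tau'$, and $s\in\tau'$ implies $\Diamond_is\in\tau$;
- $\tau\to\tau'$ iff $\tau\to_0\tau'$, and $\mathsf Xs\in\tau\Leftrightarrow s\in\tau'$, and $\mathsf Ys\in\tau'\Leftrightarrow s\in\tau$.

A *line* is a sequence $(\tau_n)_{n\in\mathbb Z}$ with $\tau_n\to\tau_{n+1}$, and with $\tau_n\to_i\tau_{n+d}$ for $i=1,2$ and $d\in\mathbb N\setminus P_i$. Then $t$ is satisfiable relative to $\Gamma$ iff there is a set $D$ of types such that

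(a) some type in $D$ contains $t$;

(b) if $\Diamond_is\in\tau\in D$ and $i\in\{0,1,2\}$, then $\tau\to_i\tau'$ for some $\tau'\in D$ containing $s$;

(c) each type in $D$ lies on a line consisting of types in $D$.

Given a model, take the realized types. Conversely, take the disjoint union of the lines from (c), let $h$ be the shift, and let $R_i$ relate any two points whose types are related by $\to_i$. This is a frame of $\mathsf H$, and by induction each point has its assigned type.

It remains to give finite certificates for (c). Take a line with the required type at position 0, and choose $N$ such that all its types occur in $[-N,N]$. The set $P_1\cup P_2$ avoids the intervals $[3\cdot4^k,4^{k+1})$. So it avoids some interval $[a,b]$ with $a>0$ and $b-a>2N+|T|$. For every type $\tau$ on the line and for $i=1,2$, it follows that

$$\tau\to_i\tau_n\ \text{ for }n\in[a+N,\,b-N],\qquad\tau_n\to_i\tau\ \text{ for }n\in[-b+N,\,-a-N].$$

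Each of these two intervals contains a repeated type. Repeat the corresponding segments forever, to the right and to the left. This gives a sequence $\cdots\alpha\alpha\,\beta\,\gamma\gamma\cdots$, with the required type in $\beta$, such that

- consecutive types are related by $\to$;
- for $i=1,2$, every type in $\alpha\beta\gamma$ is $\to_i$-related to every type in $\gamma$, and every type in $\alpha$ to every type in $\alpha\beta\gamma$;
- the conditions on a line hold for all pairs of positions inside $\beta$.

These properties of the finite words $\alpha,\beta,\gamma$ are decidable. They imply that the sequence is a line: for positions $n\le n'$, either $n$ lies in a copy of $\alpha$, or $n'$ lies in a copy of $\gamma$, or both lie in $\beta$. Hence satisfiability is recursively enumerable, and therefore decidable. ❑
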